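\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Expl}{\mathrm{Expl}}
\newcommand{\Adv}{\mathsf{Adv}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}

\title{Regularized Monotone Mean-Field Games\\ Are as Easy to Learn as a Single MDP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mean-field games (MFGs) describe large populations of interacting agents. With monotone interaction and entropy regularization, the equilibrium is unique and can be computed quickly from a known model. The number of samples needed to learn it in an unknown model has remained open: under bandit feedback, the best rate we know of is $N^{-1/4}$ after $N$ episodes. This work determines the minimax rate up to logarithmic factors. Consider $S$ states, $A$ actions, horizon $H$, any regularization level $\lambda\in(0,1]$, and $O(1)$-Lipschitz monotone rewards. The optimal KL divergence to the equilibrium is $\widetilde\Theta(H^3SA/(\lambda^2N))$, and exploitability $\varepsilon$ takes $\widetilde\Theta(H^3SA/(\lambda\varepsilon))$ episodes for small $\varepsilon$. The lower bounds hold without any interaction, so the game costs no more than one regularized MDP. The algorithms need no simulator, coverage condition or contraction property. They build on an observation from preference learning: a KL-regularized greedy policy has a bounded likelihood ratio to its reference, and therefore pays only quadratically for estimation error.
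\end{abstract}

\section{Introduction}\label{sec:intro}

Mean-field games \citep{lasry2007,huang2006} replace a large population by one representative agent, who solves a Markov decision process (MDP) whose rewards depend on the population's distribution. They have become a standard model for multi-agent reinforcement learning (RL) at scale \citep{guo2019,perrin2020,perolat2022}.

Two ingredients recur in the theory. The first is \emph{monotonicity} in the sense of Lasry and Lions, which says that crowding does not pay. The second is \emph{entropy regularization}, which models bounded rationality and stabilizes learning. Together they give a unique equilibrium at every regularization level. With exact values, mirror descent approaches it in KL divergence at rate $\widetilde O(k^{-1/2})$ in $k$ iterations \citep{zhang2023}, later improved to $O(k^{-1})$ \citep{dong2025} and to a geometric rate \citep{isobe2025}.

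The statistical picture has two gaps. First, when only trajectories and their rewards are observed, the best rate we know of is $O(N^{-1/4})$ in $N$ episodes \citep{dong2025}. A single regularized agent can reach $N^{-1}$ \citep{tiapkin2023,zhao2025}. Whether the game is truly slower was unknown, as was the right dependence on the size of the game. Second, the usual measure of an equilibrium is its \emph{exploitability}. Deducing it from a KL bound loses a polynomial factor, since an error in the policy moves the population and thereby changes every reward.

Our starting point is the analysis of greedy sampling for RL from human feedback by \citet{wu2025}. They show that the regularized equilibrium of an estimated preference game is accurate to second order, because all candidate policies have a bounded likelihood ratio to the reference policy. For one prompt, their game is a monotone MFG with a single step. A literal extension to $H$ steps would have a ratio of $e^{\Theta(H/\lambda)}$. We instead move the reference along with the learner, which keeps the ratio constant, and arrive at the following conclusion.
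\begin{center}
\textit{\textbf{Monotone interaction does not increase the minimax cost of regularized RL.}}
\end{center}
The contributions are as follows, with $L$ denoting the Lipschitz constant of the rewards.

$\bullet$ With unknown dynamics and bandit rewards, the KL divergence to the equilibrium is $\widetilde O((1+L)H^3SA/(\lambda^2N))$ in both directions, with no additional burn-in term (Theorem~\ref{thm:kl}).

$\bullet$ A local refinement reaches exploitability $\varepsilon$ in $\widetilde O((1+L)H^3SA/(\lambda\varepsilon))$ episodes, plus a term independent of $\varepsilon$ (Theorem~\ref{thm:expl}). The game need not have a potential, be strongly monotone, or have differentiable rewards.

$\bullet$ Both rates are optimal in $H$, $S$, $A$, $\lambda$ and the accuracy, up to logarithms, even among games with no interaction (Theorem~\ref{thm:lower}).

\section{Problem Formulation and Preliminaries}

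\textbf{Game model.} There are $S$ states, $A\ge2$ actions and $H$ steps. The initial law is $\nu$, and the transition kernels $p_h(\cdot|s,a)$ do not depend on the population, as is usual for monotone MFGs. A policy $\pi=(\pi_h)_{h\le H}$ is Markov. It induces a trajectory law $P^\pi$, with expectation $\E_\pi$, and a \emph{flow} $\mu^\pi_h(s,a)=P^\pi(s_h=s,a_h=a)$. The set of flows is convex.

A \emph{table} is a real function of $(h,s,a)$. When the population has flow $\mu$, the mean rewards form a table $r(\mu)$ with entries in $[0,1]$. We write $\langle\mu,f\rangle=\sum_{h,s,a}\mu_h(s,a)f_h(s,a)$ and $\|\mu-\mu'\|=\max_h\mathrm{TV}(\mu_h,\mu'_h)$.

\begin{assumption}\label{ass}
For all flows $\mu,\mu'$,
\[
\langle\mu-\mu',r(\mu)-r(\mu')\rangle\le0,\qquad \|r(\mu)-r(\mu')\|_\infty\le L\|\mu-\mu'\|.
\]
\end{assumption}
The first inequality may hold with equality. This happens in the preference game $H=S=1$, $r(\mu)(a)=\sum_{a'}\mu(a')\mathbb P(a\succ a')$. Any reward that averages a $[0,1]$-valued pairwise payoff over $\mu_h$ has $L\le1$.

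\textbf{Learning protocol.} The learner knows $S,A,H,\lambda,L$, but not $\nu$, $p$ or $r$. In each episode it splits the population into finitely many groups and gives each a policy. The population's flow $\mu$ is the weighted average of the groups' flows and is not observed. The learner picks a group and sees the states, actions and rewards $R_h\in[0,1]$ of one of its agents. Given the past, the law of $(R_h,s_{h+1})$ depends only on $(h,s_h,a_h,\mu)$, and $R_h$ has mean $r(\mu)_h(s_h,a_h)$.

Our algorithms always observe a group containing at least half of the population. Observing a uniformly random agent and its group would therefore at most double the expected cost.

\textbf{Learning objective.} Fix $\lambda\in(0,1]$. The value of $\pi$ under a reward table $f$, and the exploitability of $\pi$, are
\[
J(\pi;f)=\E_\pi\sum_h\big[f_h(s_h,a_h)-\lambda\log\pi_h(a_h|s_h)\big],\qquad
\Expl(\pi)=\max_uJ(u;r(\mu^\pi))-J(\pi;r(\mu^\pi)).
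\]
An equilibrium $\pi^*$ has zero exploitability. Its flow is $\mu^*$, and $r^*=r(\mu^*)$. We also use
\[
D(\pi,\pi')=\KL(P^\pi\|P^{\pi'})=\sum_h\E_\pi\,\KL\big(\pi_h(\cdot|s_h)\,\|\,\pi'_h(\cdot|s_h)\big).
\]
The quantity $D(\pi^*,\pi)$ is the metric of \citet{zhang2023} and \citet{dong2025} for a single population.

\textbf{Notation.} Let $\Ent$ denote Shannon entropy, and set
\[
B=H(1+\lambda\log A),\qquad B_h=1+(H-h)(1+\lambda\log A).
\]
A table $g$ is \emph{centered} for a policy $b$ if $\sum_ab_h(a|s)g_h(s,a)=0$ for all $h,s$. We set $\langle g,g'\rangle_b=\langle\mu^b,gg'\rangle$, with norm $\|\cdot\|_b$. The table $\Adv_bf$ is the ordinary advantage function $Q-V$ of $b$ for the reward $f$. It is centered and linear in $f$. Constants in $O(\cdot)$ are universal, and $\widetilde O(\cdot)$ also hides logarithms.

\section{Properties of the Gibbs Policy Class}

Take a reference policy $b$ with full support, a temperature $T\ge\lambda$, and $\tau=T-\lambda$. Any table $Q$ defines $V_{H+1}=0$ and
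\begin{equation}\label{eq:gibbs}
V_h(s)=T\log\sum_ab_h(a|s)^{\tau/T}e^{Q_h(s,a)/T},\qquad
\hat\pi_h(a|s)=b_h(a|s)^{\tau/T}e^{(Q_h(s,a)-V_h(s))/T}.
\end{equation}
We call $\hat\pi$ the \emph{greedy policy} for $Q$.

\begin{proposition}[Value decomposition]\label{prop:id}
Let $f$ be a table and $e_h=Q_h-f_h-p_hV_{h+1}$. Every policy $u$ satisfies
\[
J(u;f)-\tau D(u,b)=\E_\nu V_1-T\,D(u,\hat\pi)-\langle\mu^u,e\rangle .
\]
\end{proposition}

The case $T=\lambda$, $e=0$ describes best responses. It yields an equilibrium, unique on reachable states, and functions $V^*_h$ such that
\begin{equation}\label{eq:eq}
J(u;r^*)=J(\pi^*;r^*)-\lambda D(u,\pi^*)\ \ \text{for all }u,\qquad r^*_h-\lambda\log\pi^*_h=V^*_h-p_hV^*_{h+1}.
\end{equation}

Call $b$ \emph{tempered} if $\lambda\log\big(b_h(a|s)/b_h(a'|s)\big)\le B$ for all $h,s,a,a'$. The uniform policy and $\pi^*$ are tempered. The next lemma adapts Lemma~1 of \citet{wu2025} to a moving reference.

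\begin{lemma}\label{lem:ratio}
Let $b$ be tempered and $0\le Q_h\le B_h$. Then $0\le V_h\le B_h+\lambda\log A$, and $\hat\pi$ is tempered. If $T\ge2B$, then $\hat\pi/b\in[e^{-2B/T},e^{2B/T}]$, and at every step and state
\[
\tfrac13\Var_{a\sim b}(Q-\lambda\log b)\ \le\ T^2\,\KL(b\|\hat\pi)\ \le\ \Var_{a\sim b}(Q-\lambda\log b).
\]
\end{lemma}

Thus a temperature of order $H$ makes the per-step likelihood ratio a constant, however small $\lambda$ is. Moreover, the length of a greedy step is a variance under the reference, which is the policy that generates the data. Proofs are in Appendix~\ref{app:gibbs}.

\section{Greedy Sampling for Approaching the Equilibrium}

\subsection{Algorithm Design}

Algorithm~\ref{alg:step} performs one greedy step from a fresh batch. The estimate is an empirical mean with one pseudo-observation, placed at the bottom or the top of the range. This is the only form of pessimism or optimism used. The first batch fixes the sample sizes in advance, which makes the estimates at different steps independent.

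\begin{algorithm}[h]
\caption{$\textsc{Greedy}(b,\text{population},T,\text{mode})$, with integers $n,\ell$}\label{alg:step}
\begin{enumerate}
\item With the given population, observe $n$ agents playing $b$. Let $c_h(s,a)$ be the visit counts and $m_h(s,a)=\max\{c_h(s,a)-\ell,0\}$.
\item Observe $3n$ more such agents. For each $(h,s,a)$, keep the first $m=m_h(s,a)$ outcomes $(R^i,s^i)$ of reward and next state. If there are fewer, pad them with zero rewards and an arbitrary state.
\item For $h=H,\dots,1$, compute $V_h$ from \eqref{eq:gibbs} with
\[
Q_h(s,a)=\frac{o_h+\sum_{i\le m}\big(R^i+V_{h+1}(s^i)\big)}{m+1},\qquad
o_h=\begin{cases}0&\text{in mode low,}\\ B_h&\text{in mode high.}\end{cases}
\]
\item Return the greedy policy $\hat\pi$.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:main} takes two steps from the same reference. The first lets half of the population look ahead. The second updates the policy against the rewards that this movement creates.

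\begin{algorithm}[h]
\caption{Greedy Sampling with Look-Ahead, with batch size $n$}\label{alg:main}
\begin{enumerate}
\item Set $T_1=8B+HL$, $T_2=240T_1$, $K=\lceil T_2/\lambda\rceil$ and $\ell=\lceil\log(8KHn)\rceil$. Let $\pi^1$ be uniform.
\item For $k=1,\dots,K(\ell+1)$:
\begin{align*}
y^k&\gets\textsc{Greedy}(\pi^k,\ \text{all play }\pi^k,\ T_1,\ \text{low}),\\
\pi^{k+1}&\gets\textsc{Greedy}(\pi^k,\ \text{half play }\pi^k\text{ and half play }y^k,\ T_2,\ \text{high}).
\end{align*}
\item Return $\bar\pi=\pi^k$, with $k$ uniform on $\{K\ell+1,\dots,K(\ell+1)\}$.
\end{enumerate}
\end{algorithm}

\subsection{Theoretical Analysis}

\begin{theorem}[KL divergence]\label{thm:kl}
Under Assumption~\ref{ass}, for every $n\ge1$, Algorithm~\ref{alg:main} uses $N=8nK(\ell+1)$ episodes and returns a tempered policy with
\[
\E\big[D(\pi^*,\bar\pi)+D(\bar\pi,\pi^*)\big]\le\frac{24\,BHSA(\ell+1)}{\lambda n}=\widetilde O\Big(\frac{(1+L)H^3SA}{\lambda^2N}\Big).
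\]
\end{theorem}

No lower bound on visitation probabilities is assumed. The population changes its behavior only $\widetilde O((1+L)H/\lambda)$ times.

\medskip\noindent\textbf{Proof sketch.} Proposition~\ref{prop:id} and monotonicity show that $D(\pi^*,\pi^k)$ contracts by the factor $1-\lambda/T_2$, up to two terms. One is the estimation error under $\mu^*$, which the data may not cover. Mode high gives this term a favorable sign in expectation. The other is the length of the update step.

By Lemma~\ref{lem:ratio}, the lengths of both steps are comparable to the squared advantage of $\pi^k$, up to noise measured under $\pi^k$ itself. Mode low ensures that the look-ahead step gains at least its own length in value. Since $T_1\ll T_2$, this gain pays for the update. Only an error of order $BHSA\ell/n$ remains. Appendix~\ref{app:kl} has the details. \hfill$\blacksquare$

\section{Local Refinement for Small Exploitability}

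\subsection{Algorithm Design}

If $D(b,\pi^*)=\Delta$, the total reward of a trajectory may be shifted by $HL\sqrt\Delta$. The direct bound on $\Expl(b)$ is then of order $(\lambda+H^2L^2/\lambda)\Delta$, whereas the optimal rate requires $\lambda\Delta$. We remove the excess by searching among populations with a bounded likelihood ratio to $b=\bar\pi$. Let
\[
\cC=\{g:\ g\text{ is centered for }b,\ \|g\|_\infty\le1/(2H)\},\qquad G=\sum_hg_h(s_h,a_h).
\]
In \emph{population $g$}, half of the agents play $b$. For each $h$, a fraction $1/(2H)$ plays $b_h(1+2Hg_h)$ at step $h$ and $b$ elsewhere. The resulting trajectory law is $(1+G)P^b$, so its flow $\mu[g]$ is affine in $g$. The game is therefore exactly monotone in the known coordinates $g$, although the dynamics are unknown.

\begin{algorithm}[h]
\caption{Local Refinement of $b$, with stage length $n$}\label{alg:refine}
\begin{enumerate}
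\item Observe $n$ agents playing $b$, with visit counts $c$. Set $\ell'=\lceil\log(60HSA)\rceil$, $W=(c+\ell')/n$ and $\langle g,g'\rangle_W=\langle W,gg'\rangle$.
\item Set $I=\lceil\log_2(H(1+L)/\lambda)\rceil$, $\Lambda_j=2^j\lambda$ and $z_0=0$.
\item For $j=0,\dots,I$, start from $g^1=z_j$. For $t=1,\dots,n$, observe an agent playing $b$ in population $g^t$, and set
\begin{align*}
Y_h&=R_h-\lambda\log b_h(a_h|s_h)+\sum_{i>h}\big[R_i+\lambda\,\Ent(b_i(\cdot|s_i))\big],\qquad \hat\cL_t(g)=\sum_hg_h(s_h,a_h)Y_h,\\
g^{t+1}&=\arg\max_{g\in\cC}\ \hat\cL_t(g)-\tfrac{\Lambda_j}{2}\|g-z_j\|_W^2-\tfrac{\Lambda_jt}{2}\|g-g^t\|_W^2 .
\end{align*}
End the stage with $\hat g_j=g^{n+1}$ and $z_{j+1}=(z_j+\hat g_j)/2$.
\item Return the Markov policy $\hat\pi=b\,(1+\hat g_I)$.
\end{enumerate}
\end{algorithm}

Each update in Algorithm~\ref{alg:refine} is a convex quadratic program that separates over $(h,s)$.

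\subsection{Theoretical Analysis}

\begin{theorem}[Exploitability]\label{thm:expl}
Under Assumption~\ref{ass}, for every $\varepsilon>0$, Algorithm~\ref{alg:main} followed by Algorithm~\ref{alg:refine}, with the batch sizes given in Appendix~\ref{app:expl}, satisfies $\Expl(\hat\pi)\le\varepsilon$ with probability at least $9/10$. The total number of episodes is
\[
\widetilde O\Big(\frac{(1+L)H^3SA}{\lambda\varepsilon}+\frac{(1+L)^3H^7SA}{\lambda^4}\Big).
\]
\end{theorem}

The first term dominates once $\varepsilon\le\lambda^3/(H^4(1+L)^2)$. This threshold does not involve $S$ or $A$.

\medskip\noindent\textbf{Proof sketch.} On $\cC$ the problem is a stochastic monotone variational inequality, with noise variance $O(B^2HSA)$ in the metric $W$. Doubling the anchors makes its residual as small as the noise permits. We test the inequality in the direction of the advantage of the reward shift $r(\mu[g])-r^*$. This shows that the advantage has norm $O(\lambda\sqrt\Delta)$, rather than $O(HL\sqrt\Delta)$. Exploitability is quadratic in that norm. Appendix~\ref{app:expl} has the details. \hfill$\blacksquare$

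\section{Lower Bound}

\begin{theorem}[No interaction]\label{thm:lower}
There is a universal $c>0$ such that the following holds. Let $S,H\ge4$, $A\ge2$, $\lambda\in(0,1]$ and $0<\Delta\le1/8000$. For every learner using at most $cH^3SA/(\lambda^2\Delta)$ episodes, there is a game with $L=0$ on which, with probability at least $1/7$, its output satisfies
\[
D(\pi^*,\hat\pi)>\Delta,\qquad D(\hat\pi,\pi^*)>\Delta,\qquad \Expl(\hat\pi)>\lambda\Delta .
\]
\end{theorem}

For $L=O(1)$ this matches Theorem~\ref{thm:kl}. With $\Delta=\varepsilon/\lambda$, it also matches the first term of Theorem~\ref{thm:expl}. The proof is in Appendix~\ref{app:lower}.

\section{Related Works}

\textbf{Learning in mean-field games.} One line of work relies on a contraction property, typically obtained from strong regularization \citep{guo2019,cui2021,anahtarci2023,yardim2023}. Under such conditions and exploration assumptions, \citet{yardim2023} reach policy distance $\varepsilon$ with $\widetilde O(\varepsilon^{-2})$ samples. This is the same order in $\varepsilon$ as Theorem~\ref{thm:kl}, but it does not cover small $\lambda$.

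For monotone games, the closest works are \citet{zhang2023} and \citet{dong2025}. Geometric or last-iterate rates with exact information appear in \citet{isobe2025} and in a recent mirror-prox analysis \citep{mirrorprox2026}; see also \citet{bayraktar2026}. \citet{ocello2025} give finite-sample bounds for a trust-region method, and \citet{hu2024} study regret without regularization. \citet{huang2024} compare MFGs with single-agent RL through an eluder dimension. These works do not identify the minimax rate studied here.

\textbf{Fast rates from regularization.} \citet{tiapkin2023} obtained $\widetilde O(H^8S^4A/(\lambda\varepsilon))$ for one regularized MDP. Later single-agent results include \citet{zhao2025} and \citet{liu2026}. The quadratic value decomposition is due to \citet{zhao2024}. \citet{wu2025} combined it with bounded likelihood ratios to analyze greedy sampling in preference games, and that combination is the idea used here. \citet{zhang2026} treat offline regularized zero-sum games.

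\textbf{Borrowed tools.} The proximal step \eqref{eq:gibbs} on an empirical model appears in \citet{moreno2024}. The look-ahead is the extragradient method \citep{korpelevich1976}, with unequal steps as in \citet{hsieh2020}. Fixing sample sizes from an independent batch follows \citet{li2024}, and the pseudo-observation acts like implicit exploration \citep{neu2015}. Doubling anchors is recursive regularization \citep{allenzhu2018,chen2024}. The lower bound combines a waiting state, as in \citet{domingues2021}, with Assouad's method.

\section{Conclusion}

For Lipschitz monotone MFGs with entropy regularization, learning the equilibrium from bandit feedback has the same minimax rate as learning one regularized MDP, up to logarithms. This holds for the KL divergence at every sample size beyond the trivial regime, and for exploitability at small accuracy. Both results come from keeping each new policy within a constant likelihood ratio of the policy that produced the data.

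\begin{thebibliography}{99}\small
\bibitem[Allen-Zhu(2018)]{allenzhu2018} Z. Allen-Zhu. How to make the gradients small stochastically. NeurIPS, 2018.
\bibitem[Anahtarci et al.(2023)]{anahtarci2023} B. Anahtarci, C. D. Kariksiz, N. Saldi. Q-learning in regularized mean-field games. Dynamic Games and Applications, 2023.
\bibitem[arXiv:2612.31259(2026)]{mirrorprox2026} Mirror-prox for episodic mean-field games: linear and last-iterate convergence. arXiv:2612.31259, 2026.
\bibitem[Bayraktar et al.(2026)]{bayraktar2026} E. Bayraktar, I. Ekren, L. Vy, Z. Zhang. Primal--dual Kullback--Leibler mirror-prox for dynamic mean field games. arXiv:2611.21837, 2026.
\bibitem[Chen and Luo(2024)]{chen2024} L. Chen, L. Luo. Near-optimal algorithms for making the gradient small in stochastic minimax optimization. JMLR, 2024.
\bibitem[Cui and Koeppl(2021)]{cui2021} K. Cui, H. Koeppl. Approximately solving mean field games via entropy-regularized deep reinforcement learning. AISTATS, 2021.
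\bibitem[Domingues et al.(2021)]{domingues2021} O. D. Domingues, P. M\'enard, E. Kaufmann, M. Valko. Episodic reinforcement learning in finite MDPs: minimax lower bounds revisited. ALT, 2021.
\bibitem[Dong et al.(2025)]{dong2025} J. Dong, B. Wang, Y. Yu. Last-iterate convergence in regularized graphon mean field game. AAAI, 2025.
\bibitem[Guo et al.(2019)]{guo2019} X. Guo, A. Hu, R. Xu, J. Zhang. Learning mean-field games. NeurIPS, 2019.
\bibitem[Hsieh et al.(2020)]{hsieh2020} Y.-G. Hsieh, F. Iutzeler, J. Malick, P. Mertikopoulos. Explore aggressively, update conservatively. NeurIPS, 2020.
\bibitem[Hu and Zhang(2024)]{hu2024} A. Hu, J. Zhang. MF-OML: online mean-field reinforcement learning with occupation measures for large population games. Preprint, 2024.
\bibitem[Huang et al.(2024)]{huang2024} J. Huang, N. He, A. Krause. Model-based RL for mean-field games is not statistically harder than single-agent RL. ICML, 2024.
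\bibitem[Huang et al.(2006)]{huang2006} M. Huang, R. Malham\'e, P. Caines. Large population stochastic dynamic games. Communications in Information and Systems, 2006.
\bibitem[Isobe et al.(2025)]{isobe2025} N. Isobe, K. Abe, K. Ariu. Last iterate convergence in monotone mean field games. NeurIPS, 2025.
\bibitem[Korpelevich(1976)]{korpelevich1976} G. Korpelevich. The extragradient method for finding saddle points and other problems. Matecon, 1976.
\bibitem[Lasry and Lions(2007)]{lasry2007} J.-M. Lasry, P.-L. Lions. Mean field games. Japanese Journal of Mathematics, 2007.
\bibitem[Li et al.(2024)]{li2024} G. Li, L. Shi, Y. Chen, Y. Chi, Y. Wei. Settling the sample complexity of model-based offline reinforcement learning. Annals of Statistics, 2024.
\bibitem[Liu(2026)]{liu2026} A. Liu. Sharp sample complexity of KL-regularized reinforcement learning. arXiv:2611.13480, 2026.
\bibitem[Moreno et al.(2024)]{moreno2024} B. M. Moreno, M. Br\'eg\`ere, P. Gaillard, N. Oudjane. Efficient model-based concave utility reinforcement learning through greedy mirror descent. AISTATS, 2024.
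\bibitem[Neu(2015)]{neu2015} G. Neu. Explore no more: improved high-probability regret bounds for non-stochastic bandits. NeurIPS, 2015.
\bibitem[Ocello et al.(2025)]{ocello2025} A. Ocello, D. Tiapkin, L. Mancini, M. Lauri\`ere, E. Moulines. Finite-sample convergence bounds for trust region policy optimization in mean field games. ICML, 2025.
\bibitem[P\'erolat et al.(2022)]{perolat2022} J. P\'erolat et al. Scaling mean field games by online mirror descent. AAMAS, 2022.
\bibitem[Perrin et al.(2020)]{perrin2020} S. Perrin et al. Fictitious play for mean field games: continuous time analysis and applications. NeurIPS, 2020.
\bibitem[Tiapkin et al.(2023)]{tiapkin2023} D. Tiapkin et al. Fast rates for maximum entropy exploration. ICML, 2023.
\bibitem[Wu et al.(2025)]{wu2025} D. Wu, C. Shi, J. Yang, C. Shen. Greedy sampling is provably efficient for RLHF. NeurIPS, 2025.
\bibitem[Yardim et al.(2023)]{yardim2023} B. Yardim, S. Cayci, M. Geist, N. He. Policy mirror ascent for efficient and independent learning in mean field games. ICML, 2023.
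\bibitem[Zhang et al.(2023)]{zhang2023} F. Zhang, V. Y. F. Tan, Z. Wang, Z. Yang. Learning regularized monotone graphon mean-field games. NeurIPS, 2023.
\bibitem[Zhang et al.(2026)]{zhang2026} Y. Zhang, C. Chen, N. Jiang. Beyond pessimism: offline learning in KL-regularized games. arXiv:2604.06738, 2026.
\bibitem[Zhao et al.(2024)]{zhao2024} H. Zhao, C. Ye, Q. Gu, T. Zhang. Sharp analysis for KL-regularized contextual bandits and RLHF. Preprint, 2024.
\bibitem[Zhao et al.(2025)]{zhao2025} H. Zhao, C. Ye, W. Xiong, Q. Gu, T. Zhang. Logarithmic regret for online KL-regularized reinforcement learning. ICML, 2025.
\end{thebibliography}

\appendix

\section{Discussions}

\subsection{Limitations and Future Directions}
\begin{itemize}
\item Optimality is claimed for bounded $L$. We do not know whether the factor $1+L$, or the second term of Theorem~\ref{thm:expl}, is necessary.
\item The guarantees hold in expectation or with constant probability. A logarithmic dependence on the failure probability is not proved.
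\item The population is a continuum, and a central learner may split it into groups. We do not treat finite populations, population-dependent transitions, or $\lambda=0$.
\end{itemize}

\subsection{Comparison to Related Works}
The table lists results for regularized monotone games with $L=O(1)$. Here $k$ counts iterations and $N$ counts episodes. \citet{zhang2023} and \citet{dong2025} also allow graphon interactions, and the latter do not split the population. The comparison concerns a single population.

\begin{center}
\begin{tabular}{llll}
\toprule
Work & Feedback & Metric & Rate\\
\midrule
\citet{zhang2023} & exact values & KL & $\widetilde O(k^{-1/2})$\\
\citet{isobe2025} & exact values & KL & geometric in $k$\\
\citet{dong2025} & bandit & KL & $O(N^{-1/4})$\\
Theorems~\ref{thm:kl} and \ref{thm:lower} & bandit & KL & $\widetilde\Theta(H^3SA/(\lambda^2N))$\\
Theorems~\ref{thm:expl} and \ref{thm:lower} & bandit & exploitability & $\widetilde\Theta(H^3SA/(\lambda N))$, large $N$\\
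\bottomrule
\end{tabular}
\end{center}

\section{Gibbs Policy Class and Value Decomposition}\label{app:gibbs}

\begin{proof}[Proof of Proposition~\ref{prop:id}]
By \eqref{eq:gibbs}, $Q_h-V_h=T\log\hat\pi_h-\tau\log b_h$. Telescoping along a trajectory gives
\[
\E_u\sum_h(Q_h-V_h)=\langle\mu^u,f+e\rangle-\E_\nu V_1 .
\]
Substitute the first identity and add $\E_u\sum_h(\tau\log b_h-T\log u_h)$ to both sides.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ratio}]
The Gibbs variational formula gives
\[
V_h(s)=\max_x\big\{\langle x,Q_h(s,\cdot)\rangle+\lambda\,\Ent(x)-\tau\KL(x\|b_h(\cdot|s))\big\},
\]
where $x$ ranges over distributions on actions. This is at most $B_h+\lambda\log A$, and the choice $x=b_h(\cdot|s)$ shows that it is nonnegative. Next,
\[
\lambda\log\frac{\hat\pi_h(a|s)}{\hat\pi_h(a'|s)}\le\frac\tau TB+\frac\lambda TB=B .
\]

Let $Y$ be $(Q-\lambda\log b)/T$ minus its mean under $b$. Its range has length at most $2B/T\le1$, so $|Y|\le1$ and $\E Y^2\le1/4$. We have $\hat\pi/b=e^Y/\E e^Y$, which gives the ratio bound, and $\KL(b\|\hat\pi)=\log\E e^Y$. On $[-1,1]$ we have $1+y+y^2/e\le e^y\le1+y+y^2$. Together with $x/(1+x)\le\log(1+x)\le x$, this yields
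\[
\frac{\E Y^2}{e+1/4}\le\KL(b\|\hat\pi)\le\E Y^2 ,
\]
and $e+1/4<3$.
\end{proof}

\textbf{The equilibrium.} Take $T=\lambda$ and define $Q$ by backward induction with $e=0$. By Proposition~\ref{prop:id}, the greedy policy is a best response to $f$, and it is continuous in $f$. Brouwer's theorem, applied to the map from $\pi$ to the best response to $r(\mu^\pi)$, gives $\pi^*$ and \eqref{eq:eq}. For two equilibria $\pi^*$ and $\pi'$,
\[
\lambda D(\pi',\pi^*)+\lambda D(\pi^*,\pi')=\langle\mu^*-\mu^{\pi'},r^*-r(\mu^{\pi'})\rangle\le0,
\]
so they agree on reachable states.

Since $B_{h+1}+\lambda\log A=B_h-1$, induction with Lemma~\ref{lem:ratio} gives $0\le Q_h\le B_h$ and $0\le V_h\le B$. This holds both for the best response and in Algorithm~\ref{alg:step}. Hence $\pi^*$ and all iterates of Algorithm~\ref{alg:main} are tempered. Any tempered policy satisfies
\begin{equation}\label{eq:floor}
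\lambda\log(1/b_h(a|s))\le B+\lambda\log A\le2B .
\end{equation}

\begin{lemma}[Advantages]\label{lem:adv}
Let $g,g'$ be centered for $b$, with trajectory sums $G,G'$. For every table $f$ and policy $u$:
\begin{enumerate}
\item[(i)] $\E_b[GG']=\langle g,g'\rangle_b$ and $\E_b[G\sum_hf_h]=\langle g,\Adv_bf\rangle_b$;
\item[(ii)] $\langle\mu^u-\mu^b,f\rangle=\E_u\sum_h(\Adv_bf)_h$;
\item[(iii)] $\|\Adv_bf\|_b\le H\|f\|_\infty$ and $\|\Adv_bf\|_\infty\le2H\|f\|_\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
Under $P^b$, the variables $g_h(s_h,a_h)$ are martingale differences. They are therefore orthogonal to each other and to any function of the history up to $s_h$, which proves (i). Part (ii) follows by telescoping the value function of $b$. The first bound in (iii) follows from (i) with $g=\Adv_bf$ and Cauchy--Schwarz. The second is immediate.
\end{proof}

\section{Proofs for Approaching the Equilibrium}\label{app:kl}

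\subsection{One Greedy Step}

For each call of Algorithm~\ref{alg:step} and each $(h,s,a)$, generate an independent infinite list of i.i.d. outcomes $(R,s')$. Let the second batch consume these lists in order. This does not change the law of the observations.

The \emph{idealized} step reads the first $m_h(s,a)$ entries of each list, whether or not they were consumed. It agrees with the actual step unless some second-batch count $c'$ is below $c-\ell$. For a triple with probability $x=\mu^b_h(s,a)$, Lemma~\ref{lem:bin} gives
\begin{equation}\label{eq:short}
\mathbb P(c-c'\ge\ell)\le\exp\big(-\ell+nx(e-1)-3nx(1-1/e)\big)\le e^{-\ell}.
\end{equation}
We analyze idealized steps until the end of this appendix.

Fix a call with tempered reference $b$, and let $f$ be the reward table of its population. Let $e_h=Q_h-f_h-p_hV_{h+1}$. Let $\cF_h$ be generated by the first batch and the lists of steps $h,\dots,H$, so that $Q_h,V_h,e_h$ are $\cF_h$-measurable. Since $c+1\le(\ell+1)(m+1)$, Lemma~\ref{lem:bin} gives
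\begin{equation}\label{eq:xi}
B\;\E\Big\langle\mu^b,\frac1{m+1}\Big\rangle\le\xi:=\frac{BHSA(\ell+1)}{n}.
\end{equation}

\begin{lemma}[Estimation error]\label{lem:err}
Entrywise, $|\E[e_h|\cF_{h+1}]|\le B/(m+1)$ and $\E[e_h^2|\cF_{h+1}]\le B^2/(m+1)$. In particular, $|\E\langle\mu^b,e\rangle|\le\xi$. In mode high, $\E e\ge0$ entrywise. In mode low, if $\tau\ge B$, then
\[
\E\langle\mu^{\hat\pi},e\rangle\le\tau\,\E D(\hat\pi,b).
\]
\end{lemma}
\begin{proof}
Given $\cF_{h+1}$, the variables $X_i=R^i+V_{h+1}(s^i)$ are i.i.d. in $[0,B_h]$ with mean $\bar X=f_h+p_hV_{h+1}$. Thus $e_h$ has mean $(o_h-\bar X)/(m+1)$ and variance at most $mB^2/(4(m+1)^2)$. This proves every claim but the last.

In mode low, let $v=B/(\tau(m+1))\le1/(m+1)$. We have $m(e^v-1)\le B/\tau$: this is trivial for $m=0$, and follows from $e^v-1\le v/(1-v)$ otherwise. By convexity of the exponential,
\[
\E[\exp(Q_h/\tau)\,|\,\cF_{h+1}]\le\exp\big(m(e^v-1)\bar X/B\big)\le\exp(\bar X/\tau).
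\]
Hence $\E[\exp(e_h/\tau)|\cF_{h+1}]\le1$. Conditioning successively on $\cF_2,\cF_3,\dots$ gives $\E\exp(\sum_he_h(s_h,a_h)/\tau)\le1$ for every fixed trajectory. For each realization of the data, the Donsker--Varadhan inequality gives
\[
\langle\mu^{\hat\pi},e\rangle\le\tau D(\hat\pi,b)+\tau\log\E_b\exp\Big(\sum_he_h(s_h,a_h)/\tau\Big).
\]
By Jensen's inequality, the last term has nonpositive expectation over the data.
\end{proof}

\begin{lemma}[Length of a step]\label{lem:len}
Let $T\ge8B$, $U=T\,\E D(b,\hat\pi)$ and $\Gamma(f)=\|\Adv_b(f-\lambda\log b)\|_b^2$. In either mode,
\[
U\le\frac{4\Gamma(f)}T+2\xi,\qquad \Gamma(f)\le7TU+T\xi .
\]
\end{lemma}
\begin{proof}
Define $Q^b_h=f_h+p_hV^b_{h+1}$ and $V^b_h=\E_{a\sim b}[Q^b_h-\lambda\log b_h]\in[0,B]$, with $V^b_{H+1}=0$. Put
\[
v_h=V_h-V^b_h\in[-B,B],\qquad q_h=Q_h-Q^b_h=e_h+p_hv_{h+1}.
\]
By \eqref{eq:gibbs}, $\psi_h:=T\,\KL(b_h\|\hat\pi_h)=v_h-\E_{a\sim b}\,q_h$. Since $\psi_h\ge0$,
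\[
\Var_{a\sim b}(q_h)=\E_{a\sim b}\,q_h^2-(v_h-\psi_h)^2\le\E_{a\sim b}\,q_h^2-v_h^2+2B\psi_h .
\]
As $v_{h+1}$ is $\cF_{h+1}$-measurable, Lemma~\ref{lem:err} gives
\[
\E[q_h^2|\cF_{h+1}]\le\frac{3B^2}{m+1}+p_h(v_{h+1}^2).
\]
Average over $\mu^b_h$ and the data, and sum over $h$. The terms in $v^2$ telescope to a nonpositive number, so by \eqref{eq:xi},
\[
\Sigma:=\E\sum_h\E_b\Var_{a\sim b}(q_h)\le3B\xi+2BU .
\]
Let $\Sigma'=\E\sum_h\E_b\Var_{a\sim b}(Q_h-\lambda\log b_h)$. Lemma~\ref{lem:ratio} gives $TU\le\Sigma'\le3TU$. Up to a function of the state, $Q-\lambda\log b$ equals $\Adv_b(f-\lambda\log b)+q$. Hence $\Sigma'\le2\Gamma(f)+2\Sigma$ and $\Gamma(f)\le2\Sigma'+2\Sigma$. Both claims follow, because $2\Sigma\le\frac34T\xi+\frac12TU$.
\end{proof}

\subsection{The Iteration}

\begin{lemma}\label{lem:iter}
Let $\Phi_k=\E D(\pi^*,\pi^k)$. Then
\[
\tfrac\lambda2\,\E D(\pi^k,\pi^*)+T_2\Phi_{k+1}\le(T_2-\lambda)\Phi_k+4\xi .
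\]
\end{lemma}
\begin{proof}
Condition on $b=\pi^k$. Write $y=y^k$, $\mu'=(\mu^b+\mu^y)/2$, $f=r(\mu^b)$ and $f'=r(\mu')$. Let $e,e'$ be the errors of the two calls, and let
\[
U_1=T_1\E D(b,y),\qquad U_2=T_2\E D(b,\pi^{k+1}).
\]

\emph{Gain of the look-ahead.} Proposition~\ref{prop:id} at $u=y$ and $u=b$ gives
\[
J(y;f)-J(b;f)=T_1D(b,y)+\big[(T_1-\lambda)D(y,b)-\langle\mu^y,e\rangle\big]+\langle\mu^b,e\rangle .
\]
Since $T_1-\lambda\ge B$, Lemma~\ref{lem:err} shows that the expectation is at least $U_1-\xi$.

Let $\delta=\|\mu^y-\mu^b\|$. Pinsker's inequality gives $\delta^2\le D(b,y)/2$, and Assumption~\ref{ass} gives $\|f'-f\|_\infty\le L\delta/2$. Thus $|\langle\mu^y-\mu^b,f'-f\rangle|\le HL\delta^2\le T_1D(b,y)/2$, and
\begin{equation}\label{eq:gain}
\E[J(y;f')-J(b;f')]\ge U_1/2-\xi .
\end{equation}

\emph{Length of the update.} By Lemma~\ref{lem:adv}(iii),
\[
\Gamma(f')\le2\Gamma(f)+(HL\delta)^2/2\le2\Gamma(f)+T_1^2D(b,y)/4 .
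\]
Lemma~\ref{lem:len} for the first call then gives $\E\Gamma(f')\le15T_1U_1+2T_1\xi$. Apply Lemma~\ref{lem:len} to the second call, conditionally on $y$. Since $T_2=240T_1$,
\begin{equation}\label{eq:cost}
U_2\le U_1/4+\xi/30+2\xi .
\end{equation}

\emph{Contraction.} Proposition~\ref{prop:id} at $u=\pi^*$ and $u=b$ gives
\begin{equation}\label{eq:three}
J(\pi^*;f')-J(b;f')=(T_2-\lambda)D(\pi^*,b)-T_2D(\pi^*,\pi^{k+1})+T_2D(b,\pi^{k+1})+\langle\mu^b-\mu^*,e'\rangle .
\end{equation}
By Lemma~\ref{lem:err}, the last term has expectation at most $\xi$. By \eqref{eq:eq} and monotonicity,
\begin{align*}
J(\pi^*;f')-\tfrac12J(b;f')-\tfrac12J(y;f')&=\langle\mu^*-\mu',f'-r^*\rangle+\tfrac\lambda2D(b,\pi^*)+\tfrac\lambda2D(y,\pi^*)\\
&\ge\tfrac\lambda2D(b,\pi^*).
\end{align*}
The left side equals \eqref{eq:three} minus $\frac12[J(y;f')-J(b;f')]$. Take expectations and insert \eqref{eq:gain} and \eqref{eq:cost}. The terms in $U_1$ cancel, and the terms in $\xi$ total less than $4\xi$.
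\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kl}]
We have $\Phi_1\le H\log A$. For $k>K\ell$, Lemma~\ref{lem:iter} gives
\[
\Phi_k\le e^{-\ell}H\log A+4\xi/\lambda\le5\xi/\lambda .
\]
Now sum Lemma~\ref{lem:iter} over the last $K$ iterations and divide by $K\ge T_2/\lambda$. This gives
\[
\tfrac\lambda2\E D(\bar\pi,\pi^*)\le\lambda\Phi_{K\ell+1}+4\xi\le9\xi .
\]
In the idealized run, the two expected divergences therefore sum to at most $23\xi/\lambda$.

By \eqref{eq:short}, the actual and idealized runs differ with probability at most $2K(\ell+1)HSA\,e^{-\ell}$. By \eqref{eq:floor}, the two divergences always sum to at most $4HB/\lambda$. The choice of $\ell$ makes the product of these bounds at most $\xi/\lambda$.
\end{proof}

\section{Proofs for Local Refinement}\label{app:expl}

Fix a tempered policy $b$, and let $\|\cdot\|_2$ be the norm of $L^2(P^b)$. Apply Lemma~\ref{lem:bin} with $\theta=\pm1$ and a union bound. With probability at least $1-2HSAe^{-\ell'}\ge29/30$,
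\begin{equation}\label{eq:W}
\mu^b/2\le W\le2\mu^b+2\ell'/n\quad\text{entrywise}.
\end{equation}
We condition on a table $W$ satisfying \eqref{eq:W}.

\subsection{The Local Variational Inequality}

For $g\in\cC$, define a linear functional on centered tables by
\[
\cL_g(g')=\big\langle\Adv_b\big(r(\mu[g])-\lambda\log b\big),g'\big\rangle_b .
\]
Population $g$ has trajectory law $(1+G)P^b$. Lemma~\ref{lem:adv}(i) therefore gives
\begin{equation}\label{eq:lin}
\langle\mu[g]-\mu[g'],f\rangle=\langle g-g',\Adv_bf\rangle_b,\qquad \|\mu[g]-\mu[g']\|\le\tfrac12\|g-g'\|_b .
\end{equation}
By Assumption~\ref{ass}, $\cL_g$ is continuous in $g$, and $(\cL_g-\cL_{g'})(g-g')\le0$.

Given the history up to $(s_h,a_h)$, the mean of $Y_h$ is the advantage above, at $g=g^t$, plus a function of $s_h$. Hence $\hat\cL_t$ is conditionally unbiased for $\cL_{g^t}$. Since $B_h\le B-\lambda\log A$, \eqref{eq:floor} gives $0\le Y_h\le2B$. In the norm dual to $\|\cdot\|_W$, conditionally on the past,
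\[
\E\|\hat\cL_t\|_*^2\le\E\sum_h\frac{Y_h^2}{W_h(s_h,a_h)}\le\sigma^2:=8B^2HSA .
\]
By Jensen's inequality, $\|\cL_g\|_*\le\sigma$ for every $g\in\cC$.

A continuous variational inequality on a compact convex set has a solution. Let $g_j^*\in\cC$ satisfy
\begin{equation}\label{eq:vi}
\cL_{g_j^*}(g'-g_j^*)\le\Lambda_j\langle g_j^*-z_j,\,g'-g_j^*\rangle_W\qquad\text{for all }g'\in\cC .
\end{equation}
Put $\eta_j=\Lambda_j\|\hat g_j-g_j^*\|_W$ and $\eta=\sum_{j\le I}\eta_j$.

\begin{lemma}[Recursive regularization]\label{lem:rec}
We have $\E\eta\le(I+1)\sigma\sqrt{8/n}$. The point $g=g_I^*$ satisfies $\|\hat g_I-g\|_W\le\eta/(H(1+L))$ and
\begin{equation}\label{eq:final}
\cL_g(g'-g)\le\lambda\langle g,g'-g\rangle_W+2\eta\|g'-g\|_W\qquad\text{for all }g'\in\cC .
\end{equation}
\end{lemma}
\begin{proof}
All norms here are $\|\cdot\|_W$ or its dual. Condition on the start of stage $j$, drop the index $j$, and let $a_t=\|g^t-g^*\|^2$. Add the optimality condition of $g^{t+1}$, tested at $g^*$, to \eqref{eq:vi}, tested at $g^{t+1}$. This gives
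\[
\tfrac\Lambda2(t+2)a_{t+1}\le\tfrac\Lambda2\,t\,a_t-\tfrac\Lambda2\,t\,\|g^{t+1}-g^t\|^2+(\hat\cL_t-\cL_{g^*})(g^{t+1}-g^*).
\]
Split $g^{t+1}-g^*$ into $g^t-g^*$ and $g^{t+1}-g^t$. The first part has nonpositive expectation by monotonicity. The second part, together with the negative square, is at most $\|\hat\cL_t-\cL_{g^*}\|_*^2/(2\Lambda t)$. Hence $(t+2)\E a_{t+1}\le t\,\E a_t+4\sigma^2/(\Lambda^2t)$, and so
\[
(t+1)(t+2)\E a_{t+1}\le t(t+1)\E a_t+8\sigma^2/\Lambda^2 .
\]
Testing \eqref{eq:vi} at $z_j\in\cC$ gives $a_1\le\sigma^2/\Lambda^2$. Summing over $t$ yields $\E\eta_j^2\le8\sigma^2/n$, which proves the first claim. The second follows from $\Lambda_I\ge H(1+L)$.

For every table $g$, the anchors satisfy
\begin{equation}\label{eq:anchor}
\Lambda_{j+1}(g-z_{j+1})=\Lambda_j(g-z_j)+\Lambda_j(g-\hat g_j).
\end{equation}
Test \eqref{eq:vi} for stages $j$ and $j+1$ at each other's solutions and add. Monotonicity and \eqref{eq:anchor} give
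\[
2\|g_{j+1}^*-g_j^*\|^2\le\langle g_j^*-\hat g_j,\,g_j^*-g_{j+1}^*\rangle_W ,
\]
so $\|g_{j+1}^*-g_j^*\|\le\eta_j/(2\Lambda_j)$. At $g=g_I^*$, iterating \eqref{eq:anchor} gives $\Lambda_I(g-z_I)=\lambda g+\rho$, where $\rho=\sum_{j<I}\Lambda_j(g-\hat g_j)$. Finally,
\[
\|\rho\|\le\sum_{j<I}\eta_j+\sum_{i<I}\frac{\eta_i}{2\Lambda_i}\sum_{j\le i}\Lambda_j\le2\eta .\qedhere
\]
\end{proof}

\subsection{From the Residual to Exploitability}

\begin{lemma}\label{lem:conv}
There are universal constants $c_0,C_0>0$ with the following property. Suppose that \eqref{eq:W} holds and
\[
\max\Big\{\sqrt{D(b,\pi^*)},\ \frac\eta\lambda,\ \sqrt{\frac{\ell'HSA}n}\Big\}\le\Xi\le\frac{c_0\lambda}{H^2(1+L)} .
\]
Then $\Expl(\hat\pi)\le C_0\lambda\Xi^2$.
\end{lemma}
\begin{proof}
By \eqref{eq:W}, every table satisfies $\|g'\|_b\le2\|g'\|_W$, and every $g'\in\cC$ satisfies $\|g'\|_W\le2\|g'\|_b+\Xi$. Let $\Theta=\log(P^{\pi^*}/P^b)$. Lemma~\ref{lem:hel}(ii) gives
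\begin{equation}\label{eq:log}
|\E_b[Y\Theta]|\le2\Xi\|Y\|_2+\Xi^2\qquad\text{whenever }|Y|\le1 .
\end{equation}

\emph{Step 1: the reward shift has a small advantage.} Let $g=g_I^*$ and define
\[
\zeta=r(\mu[g])-r^*,\quad\alpha=\Adv_b\zeta,\quad a=\|\alpha\|_b,\quad x=\|g\|_W,\quad w=2H^2L(x+\Xi).
\]
By \eqref{eq:lin} and Pinsker's inequality, $\|\zeta\|_\infty\le L(x+\Xi)$. Hence $H\|\alpha\|_\infty\le w$.

By \eqref{eq:eq}, the reward $r^*-\lambda\log\pi^*$ has zero advantage under every policy. Lemma~\ref{lem:adv}(i) therefore gives, for any centered $g'$ with trajectory sum $G'$,
\[
\cL_g(g')=\langle\alpha,g'\rangle_b+\lambda\,\E_b[G'\Theta].
\]
Monotonicity, Lemma~\ref{lem:adv}(ii) and Lemma~\ref{lem:hel}(i) give
\[
\langle\alpha,g\rangle_b=\langle\mu[g]-\mu^b,\zeta\rangle\le\langle\mu^*-\mu^b,\zeta\rangle=\E_{\pi^*}\sum_h\alpha_h\le2\Xi a+w\Xi^2 .
\]
Take $g'=t\alpha$ with $t=1/(8\lambda+2w)$. Then $g'\in\cC$ and $|G'-G|\le1$. By \eqref{eq:log}, the left side of \eqref{eq:final} is at least
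\[
ta^2-2\Xi a-w\Xi^2-2\lambda\Xi(ta+2x)-\lambda\Xi^2 .
\]
Its right side is at most $\lambda x(2ta+\Xi)-\lambda x^2+2\lambda\Xi(2ta+\Xi+x)$. Since $\lambda t\le1/8$, we obtain
\[
ta^2+\lambda x^2\le3\Xi a+2\lambda tax+7\lambda\Xi x+(3\lambda+w)\Xi^2 .
\]
Now use
\[
3\Xi a\le\frac{ta^2}4+\frac{9\Xi^2}t,\qquad 2\lambda tax\le\frac{ta^2}4+\frac{\lambda x^2}2,\qquad 7\Xi x\le\frac{x^2}4+49\Xi^2 .
\]
The result is
\begin{equation}\label{eq:self}
\tfrac12ta^2+\tfrac14\lambda x^2\le(124\lambda+19w)\Xi^2 .
\end{equation}
Take $c_0\le1/52$. Since $w\Xi\le2c_0\lambda(x+\Xi)$, \eqref{eq:self} gives $x^2\le500\Xi^2+4\Xi x$, and so $x\le25\Xi$. It follows that $w\le52c_0\lambda\le\lambda$ and $t\ge1/(10\lambda)$. Applying \eqref{eq:self} again gives $a\le54\lambda\Xi$.

\emph{Step 2: passing to the Markov policy.} Write $\hat g=\hat g_I$, with trajectory sum $\hat G$, and let $\gamma_h$ be the value of $\hat g$ at $(h,s_h,a_h)$. By Lemma~\ref{lem:rec}, $\|\hat g-g\|_W\le\lambda\Xi/(H(1+L))$, so $\|\hat g\|_b\le52\Xi$.

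Let $Z_h=\prod_{i\le h}(1+\gamma_i)\in[0,2]$, so that $Z_H=P^{\hat\pi}/P^b$. The increments $Z_{h-1}\gamma_h$ are orthogonal, which gives $\|Z_h-1\|_2\le2\|\hat g\|_b=O(\Xi)$. Therefore
\[
\E_b|Z_H-1-\hat G|\le\sum_h\|Z_{h-1}-1\|_2\,\|\gamma_h\|_2=O(\sqrt H\,\Xi^2).
\]
This bounds $\|\mu^{\hat\pi}-\mu[\hat g]\|$. Let $\hat\zeta=r(\mu^{\hat\pi})-r^*$. With \eqref{eq:lin},
\[
H\|\hat\zeta-\zeta\|_\infty\le\lambda\Xi+O(H^{3/2}L\Xi^2)=O(\lambda\Xi).
\]
Let $X=\sum_h(\Adv_b\hat\zeta)_h(s_h,a_h)$. By Lemma~\ref{lem:adv},
\[
\E_bX=0,\qquad\|X\|_2=O(\lambda\Xi),\qquad\|X\|_\infty\le w+O(H\lambda\Xi)=O(c_0\lambda).
\]
Choose $c_0$ small enough that $\|X\|_\infty\le\lambda/4$.

\emph{Step 3: the gap is quadratic.} By \eqref{eq:eq} and Lemma~\ref{lem:adv}(ii),
\[
\Expl(\hat\pi)=\max_u\big\{\E_uX-\lambda D(u,\pi^*)\big\}-\E_{\hat\pi}X+\lambda D(\hat\pi,\pi^*).
\]
For a policy $u$ with $d=D(u,\pi^*)$, the triangle inequality gives $\He(P^u,P^b)\le\sqrt d+\Xi$. By Lemma~\ref{lem:hel}(i),
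\[
\E_uX\le(\sqrt d+\Xi)\,O(\lambda\Xi)+\tfrac\lambda2(d+\Xi^2)\le\lambda d+O(\lambda\Xi^2).
\]
Next, $|\E_{\hat\pi}X|=|\E_b[(Z_H-1)X]|=O(\lambda\Xi^2)$. Finally, $D(\hat\pi,b)\le\|Z_H-1\|_2^2$, and \eqref{eq:log} gives
\[
D(\hat\pi,\pi^*)=D(\hat\pi,b)+D(b,\pi^*)-\E_b[(Z_H-1)\Theta]=O(\Xi^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:expl}]
Set
\[
\Xi^2=\min\Big\{\frac\varepsilon{C_0\lambda},\ \frac{c_0^2\lambda^2}{H^4(1+L)^2}\Big\}.
\]
Run Algorithm~\ref{alg:main} with the smallest batch size for which the bound of Theorem~\ref{thm:kl} is at most $\Xi^2/30$. Then run Algorithm~\ref{alg:refine} on $b=\bar\pi$ with
\[
n=\Big\lceil\max\Big\{\frac{7200(I+1)^2\sigma^2}{\lambda^2\Xi^2},\ \frac{\ell'HSA}{\Xi^2}\Big\}\Big\rceil .
\]
By Markov's inequality, $D(b,\pi^*)>\Xi^2$ has probability at most $1/30$. The event \eqref{eq:W} fails with probability at most $1/30$. Given \eqref{eq:W}, Lemma~\ref{lem:rec} and Markov's inequality show that $\eta>\lambda\Xi$ has probability at most $1/30$. Outside these three events, Lemma~\ref{lem:conv} gives $\Expl(\hat\pi)\le\varepsilon$.

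The two algorithms together use $\widetilde O((1+L)H^3SA/(\lambda^2\Xi^2))$ episodes, which is the stated bound.
\end{proof}

\section{Proof of the Lower Bound}\label{app:lower}

\textbf{Construction.} Let $S'=S-3$, $H'=\lfloor H/2\rfloor$ and $\kappa=\sqrt{500\Delta}\le1/4$. The states are a waiting state, $S'$ decision states, and two absorbing states, good and bad. The reward is $1$ in the good state and $0$ elsewhere, whatever the population does. Thus Assumption~\ref{ass} holds with $L=0$, and $\Expl(\pi)=\lambda D(\pi,\pi^*)$ by \eqref{eq:eq}.

The agent starts in the waiting state. At each step $h\le H'$, regardless of the action, it leaves for a uniformly random decision state with probability $1/H$. Otherwise it keeps waiting.

Group the actions into $\lfloor A/2\rfloor$ pairs. For each $h\in\{2,\dots,H'+1\}$, each decision state and each pair, choose a sign $\theta_j\in\{\pm1\}$. The two actions of the pair lead to the good state with probabilities $\frac12+\theta_j\beta_h$ and $\frac12-\theta_j\beta_h$, and to the bad state otherwise. Here
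\[
\beta_h=\frac{\lambda\kappa}{H-h}\le\frac{4\lambda\kappa}H\le\frac14 .
\]
All other transitions from decision states use probability $\frac12$. The number of signs is $M=H'S'\lfloor A/2\rfloor\ge HS'A/9\ge HSA/36$.

\textbf{Wrong signs are costly.} Under every policy, each decision state has probability at least $1/(2HS')$ at each of these steps. The values of the two absorbing states at step $h+1$ differ by $H-h$. Hence $\pi^*$ gives the two actions of pair $j$ the probabilities $e^{\pm\theta_j\kappa}/Z$, where $Z\le Ae^\kappa$.

Estimate $\theta_j$ by the action of the pair that $\hat\pi$ favors, breaking ties arbitrarily. If this estimate is wrong, the pair contributes at least
\[
\frac{(e^{\kappa/2}-e^{-\kappa/2})^2}{2Z}\ge\frac{\kappa^2}{3A}
\]
to $\sum_a(\sqrt{\hat\pi}-\sqrt{\pi^*})^2$ at that state. This sum is at most the KL divergence in either direction. If $\phi$ is the fraction of wrong signs, then
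\[
\min\{D(\pi^*,\hat\pi),D(\hat\pi,\pi^*)\}\ge\frac{\kappa^2\phi M}{6HS'A}\ge\frac{\kappa^2\phi}{54}.
\]

\textbf{Many signs are wrong.} Let $\mathbb P_\theta$ be the law of all observations in $N$ episodes, and let $\theta^j$ be $\theta$ with sign $j$ flipped. One visit to pair $j$ contributes at most $16\beta_h^2\le256\lambda^2\kappa^2/H^2$ to $\KL(\mathbb P_\theta\|\mathbb P_{\theta^j})$. An episode visits at most one pair, so the chain rule gives
\[
\sum_j\KL(\mathbb P_\theta\|\mathbb P_{\theta^j})\le\frac{256N\lambda^2\kappa^2}{H^2}.
\]
Suppose that $N\le H^2M/(512\lambda^2\kappa^2)$, which holds for a small enough universal $c$. By Pinsker's and Jensen's inequalities, the average over $j$ of $\mathrm{TV}(\mathbb P_\theta,\mathbb P_{\theta^j})$ is at most $1/2$.

For uniformly random $\theta$, the two-point testing bound then gives $\E\phi\ge1/4$. Hence $\mathbb P(\phi\ge1/8)\ge1/7$, and the same holds for some fixed $\theta$. On that event, both divergences are at least $\kappa^2/432>\Delta$. \qed

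\section{Auxiliary Lemmas}

\begin{lemma}\label{lem:bin}
If $c\sim\mathrm{Bin}(n,x)$, then $\E e^{\theta c}\le\exp(nx(e^\theta-1))$ for all real $\theta$, and $\E[x/(c+1)]\le1/(n+1)$.
\end{lemma}
\begin{proof}
The two expectations equal $(1+x(e^\theta-1))^n$ and $(1-(1-x)^{n+1})/(n+1)$.
\end{proof}

For laws $P,P'$ on a finite set, let $\He(P,P')^2=\sum(\sqrt P-\sqrt{P'})^2$. The Hellinger distance $\He$ is a metric, and its square is at most the KL divergence in either direction.

\begin{lemma}\label{lem:hel}
Let $d=\He(P,P')$.
\begin{enumerate}
\item[(i)] Every function $X$ satisfies $|\E_{P'}X-\E_PX|\le2d\,\|X\|_{L^2(P)}+d^2\|X\|_\infty$.
\item[(ii)] If $P$ and $P'$ have the same support and $|Y|\le1$, then
\[
|\E_P[Y\log(P'/P)]|\le2d\,\|Y\|_{L^2(P)}+\KL(P\|P').
\]
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), write $P'-P=2\sqrt P(\sqrt{P'}-\sqrt P)+(\sqrt{P'}-\sqrt P)^2$ and apply Cauchy--Schwarz to the first term.

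For (ii), write $\log(P'/P)=2(\sqrt{P'/P}-1)-R$. Then $R\ge0$ and $\E_PR=\KL(P\|P')-d^2$. Apply Cauchy--Schwarz to the first term and $|Y|\le1$ to the second.
\end{proof}

\end{document}
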